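# Exact cross-validated subset selection in time poly(n)·exp(Õ(p²/n)) for Gaussian designs with structured covariance

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a linear regression model with $n$ Gaussian observations of $p\le n/2$ regressors. Among all $2^p$ subsets we look for the one whose least squares fit has the smallest $m$-fold cross-validation error, for fixed $m\ge3$. Suppose that the covariance and the noise level are known, the variance inflation factors are bounded and the signal-to-noise ratio is at most polynomial. We show that the exact minimizer can then be found, with probability tending to one, by $n^{O(1)}\exp\big((p^2/n)\log^{O(1)}n\big)$ calls to a subset selection problem for the population covariance. For autoregressive, equicorrelated and well-conditioned banded covariances each call takes polynomial time. In these cases the whole problem is polynomial for $p$ up to $\sqrt n$ divided by a power of $\log n$. The same holds for the classical best subset selection, if the cardinality bound admits the true support.

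For independent regressors we also give a deterministic algorithm which proves optimality and, with high probability, takes time $n^{O(1)}(n/p)^{O(p^2/n)}$. On such data, if $p/n$ is small and half of the regressors are irrelevant, branch-and-bound on Kreber's Big-M formulation needs $e^{\Omega(p)}$ leaves for every valid choice of constants.

**Keywords** Best Subset Selection · Cross-Validation · Mixed-Integer Quadratic Programming · Average-Case Complexity

## 1 Introduction

We study the linear regression model $y=X\beta^0+\varepsilon$ with $X\in\mathbb R^{n\times p}$. The observations are divided into $m$ folds $(X^{(l)},y^{(l)})$ of size $n_0=n/m$. For $S\subseteq[p]$ let $\hat\beta^{(l)}(S)$ be the least squares fit supported on $S$ and computed without fold $l$. The cross-validation subset selection is the problem

$$\min_{S\subseteq[p]}\ f(S):=\sum_{l=1}^m\|y^{(l)}-X^{(l)}\hat\beta^{(l)}(S)\|^2+\operatorname{pen}(S).\tag{MINCV}$$

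The deterministic penalty takes values in $[0,\infty]$. It may vanish, or it may encode a constraint such as $|S|\le k$. Sets with finite penalty are called *models*. We also admit $m=1$, by which we mean that all data is used both for fitting and for evaluation. This gives the best subset selection and Mallows' $C_p$.

### 1.1 Model selection via (MINCV)

Kreber (2019) and Takano and Miyashiro (2020) formulate (MINCV) as a mixed-integer quadratic program. Kreber derives Big-M constants and solves instances with independent, autoregressive and equicorrelated Gaussian regressors. He notes that the best subset selection often runs faster, and expects that the new problem can be solved far more efficiently. We ask how efficiently it can be solved on such data.

Identifying the true predictors is not enough, because cross-validation retains an irrelevant variable with a probability bounded away from zero (Zhang 1993). The following heuristic indicates where the difficulty lies. With independent regressors, about $p\alpha$ variables change $f$ by less than $\alpha\sigma^2$ when they are added or removed. Their sample correlations couple them with strength $\sqrt{p\alpha/n}$. The coupling dominates when $\alpha\lesssim p/n$, so about $p^2/n$ variables must be decided jointly. We prove upper bounds with this exponent, also for strongly correlated regressors, where the variables cannot be considered one at a time.

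### 1.2 Earlier guarantees

Sparse least squares is NP-hard (Natarajan 1995). Exact methods go back to Furnival and Wilson (1974) and were revived by Bertsimas et al. (2016). Known polynomial-time guarantees are mainly of two kinds.

The first kind concerns the recovery of a planted support (Blumensath and Davies 2009; Pilanci et al. 2015; Zhu et al. 2020). It does not locate a minimizer which contains many noise variables. The second kind needs structure in the sample Gram matrix (Das and Kempe 2008; Del Pia et al. 2020; Gómez et al. 2024). Sampling destroys such structure even when the population covariance has it.

Cory-Wright and Gómez (2023) accelerate the cross-validation of the hyperparameters of sparse regression, which is a different task. To our knowledge, no running time below $2^{\Omega(p)}$ has been proved for (MINCV) on any of Kreber's three designs.

### 1.3 Contribution

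All results assume Gaussian regressors and noise, $p\le n/2$, fixed $m$ and no ridge term.

- For $m\ge3$ and for $m=1$ we reduce (MINCV) to $n^{O(1)}\exp((p^2/n)\log^{O(1)}n)$ subset selection problems for the population covariance (Theorem 3.5). The covariance and the penalty are arbitrary, subject to assumption (A2) below. The algorithm is given the covariance and the noise level. It finds the exact minimizer with probability tending to one, but does not certify it.
- For penalties depending only on $|S|$, the population problems take polynomial time for all three designs of Kreber's study (Corollary 3.6).
- For independent regressors we construct a linear inequality which, with high probability, leaves only $n^{O(1)}(n/p)^{O(p^2/n)}$ candidates (Theorem 4.3). This covers unconstrained cross-validation with $m\ge3$ and $C_p$, and it certifies optimality in polynomial time for $p=O(\sqrt n)$. No choice of Big-M constants achieves this (Proposition 4.4).

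The main step shows that, after a change of variables, the minimizer is nearly independent of the design. The proof has several predecessors. Counting stable points goes back to Bray and Moore (1980), and debiased observations are used in message passing (Donoho et al. 2009). Lemma 3.1 is a Gaussian shift argument of the kind used for the dual Sudakov inequality (Ledoux and Talagrand 1991). Lemma 3.2 builds on the winner gaps of Beier and Vöcking (2006) and the witnesses of Moitra and O'Donnell (2012). It also uses a property special to cross-validation, namely concavity in the contrasts between folds.

### 1.4 Structure

In Section 2 we linearize $f$ and introduce the change of variables. Section 3 contains the reduction to the population covariance. Section 4 treats certificates of optimality.

## 2 A linearization of the cross-validation error

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors and matrices, and

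$$h=p/n,\qquad q=p^2/n.$$

Constants $c,C>0$ depend only on $m$ and on the constants in the assumptions. Running times count operations on real numbers, with Gaussian sampling and spectral decompositions available at polynomial cost.

### 2.1 Data assumptions

- **(A1)** The rows of $X$ are independent $N(0,\Sigma)$ with $\Sigma\succ0$. The noise is $N(0,\sigma^2I)$ with $\sigma>0$ and is independent of $X$. The folds are fixed in advance, and $p\le n/2$.
- **(A2)** The variance inflation factors satisfy $\Sigma_{jj}(\Sigma^{-1})_{jj}\le C_0$. Moreover, $\|\Sigma^{1/2}\beta^0\|\le n^{C_0}\sigma$, and some $S^0\supseteq\operatorname{supp}\beta^0$ has $\operatorname{pen}(S^0)\le C_0p\sigma^2$.

We scale to $\sigma=1$ and whiten the design. With $Z_l=X^{(l)}\Sigma^{-1/2}$ put

$$G_l=Z_l^\top Z_l/n_0=I+E_l,\qquad b^l=Z_l^\top y^{(l)}/\sqrt{n_0}=G_l\theta^0+\xi^l,\qquad\theta^0=\sqrt{n_0}\,\Sigma^{1/2}\beta^0.$$

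Given $X$, the $\xi^l$ are independent $N(0,G_l)$. Let $\psi_j$ be column $j$ of $\Sigma^{1/2}$, and let $\Pi_S$ be the orthogonal projection onto the span of $\psi_j$, $j\in S$.

We use two standard facts. Let $T\ni0$ have radius $r$ and Gaussian width $\mathrm w(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$, where $g$ always denotes a standard Gaussian vector. For $t\ge1$, with probability at least $1-Ce^{-t}$,

$$\max_l\sup_{v,v'\in T}|v^\top E_lv'|\le C(rs+s^2),\qquad s=\frac{\mathrm w(T)+r\sqrt t}{\sqrt n}.\tag{1}$$

This is the matrix deviation inequality (Liaw et al. 2017) applied to $T\pm T$. Second, the chi-square moment generating function gives

$$\mathbb E\exp\langle B,E_l\rangle\le\exp(2\|B\|^2/n_0)\qquad\text{if }\|B\|\le n_0/4.\tag{2}$$

Put $\eta=\max_l\|E_l\|_{\rm op}$. For a suitable $C_1$, the event $\mathcal G=\{\eta\le C_1\sqrt h,\ \|\xi\|^2\le C_1p\}$ has probability at least $1-Ce^{-p}$.

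### 2.2 Expansion around a model

Let $M=(\mathbf 1\mathbf 1^\top-I)/(m-1)\in\mathbb R^{m\times m}$, and $M=1$ if $m=1$. A bar denotes the average over the training folds, for example $\bar E_l=\sum_kM_{lk}E_k$. The matrix $A=2M-M^2$ has eigenvalue $1$ on $\mathbf 1$ and eigenvalue $-\mu$ on $\mathbf 1^\perp$, where $\mu=(2m-1)/(m-1)^2$. For $m=1$ we set $\mu=0$.

Suppose that $\eta\le1/2$. For a model $S$ with $\Pi=\Pi_S$ define $u,v\in\mathbb R^{p\times m}$ column by column through

$$u^l=\bar b^l-\bar E_l\Pi u^l,\qquad v^l=b^l-E_l\Pi u^l-\bar E_l\Pi(v^l-u^l).\tag{3}$$

By the normal equations, $\theta^l:=\Pi u^l$ equals $\sqrt{n_0}\,\Sigma^{1/2}\hat\beta^{(l)}(S)$. We set

$$x=x(S)=\big(u+(v-u)M\big)A^{-1},\qquad e=u-vM.$$

The pairs $w=(u,v)$ and $(x,e)$ are related by a fixed invertible linear map, and $e=0$ if $m=1$. Since $(I-M)^2=I-A$, completing the square gives

$$W:=uv^\top+vu^\top-uu^\top=xAx^\top-eA^{-1}e^\top.$$

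The symbol $\mathcal E$ stands for any map of the form $w\mapsto\sum_kE_kwN_k$, with matrices $N_k$ depending only on $m$.

**Lemma 2.1** *Let $\eta\le1/2$, let $S,S'$ be models, $D=\Pi_{S'}-\Pi_S$, and evaluate $w$ at $S$. Then $f(S')-f(S)$ differs by at most $20\eta^2\|Dw\|^2$ from*

$$\operatorname{pen}(S')-\operatorname{pen}(S)-\langle W,D\rangle+\sum_l\Big(2\langle D(v^l-u^l),\bar E_lDu^l\rangle+\langle Du^l,E_lDu^l\rangle\Big).\tag{4}$$

*Furthermore,*

$$x(S')-x(S)=\mathcal E(Dw)+O(\eta^2\|Dw\|),\tag{5}$$

*and the gradient of $f(S)-\|y\|^2$ with respect to $b$ is $-2\Pi_Sx(S)A$.*

*Proof* We drop the fold index and use primes for $S'$. Put $\Delta=\theta'-\theta$, $d=Du$ and $k=v-\theta$. From (3),

$$u'-u=-\bar E\Delta,\quad(I+\Pi'\bar E)\Delta=d,\quad(I+\Pi\bar E)\Delta=Du',\quad b-G\theta=(I+\bar E\Pi)k.$$

Thus the loss on the fold changes by

$$-2(b-G\theta)^\top\Delta+\Delta^\top G\Delta=-2k^\top d+2(Dk)^\top\bar E\Delta+\Delta^\top G\Delta.$$

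We insert $\Delta=d-\Pi'\bar E\Delta$ and use $\|\Delta\|\le2\|d\|$. Up to an error of $\eta^2(14\|d\|^2+4\|Dk\|\|d\|)$ we obtain

$$-2k^\top d+\|d\|^2+2(Dk-\Pi'd)^\top\bar Ed+d^\top Ed.$$

The identity $D\Pi+\Pi'D=D$ gives $Dk-\Pi'd=D(v-u)$ and $\|Dk\|\le\|Du\|+\|Dv\|$. It also gives $-2k^\top d+\|d\|^2=-2v^\top Du+u^\top Du$. This proves (4).

Equation (5) follows from $u'-u=-\bar E\Delta$ and

$$(I+\bar E\Pi')(v'-v)=-E\Delta-\bar ED(v-u)+\bar E\Pi'(u'-u).$$

Finally, the loss on the fold has gradient $-2\Pi u$ in $b$ and $-2\Pi(v-u)$ in $\bar b$. Summing over the folds gives $-2\Pi xA$. □

### 2.3 A change of variables

Let $\gamma$ be the law of $\theta^0\mathbf 1^\top+g$ on $\mathbb R^{p\times m}$. For a large constant $C_2$, call a pair $(S,z)$ *admissible* if

$$\|\Pi_S^\perp\theta^0\|^2+\|z-\theta^0\mathbf 1^\top\|^2\le C_2p.$$

Let $\mathbb M$ be the product of the counting measure on models and $\gamma$, restricted to admissible pairs.

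For small $\eta$ and fixed $S$ and $X$, the map $b\mapsto x(S)$ is invertible. Hence a triple $(S,z,X)$ determines an instance with $x(S)=z$. We write $\mathbb P_X$ for probabilities in which $(S,z)$ is fixed and only $X$ is random. Events under $\mathbb P_X$ are always intersected with $\{\eta\le C_1\sqrt h\}$.

**Lemma 2.2** *Let $h\le c$.*

*(a) For every measurable set $\mathcal B$ of triples with $(S,z)$ admissible and $\eta\le C_1\sqrt h$,*

$$\mathbb E\,\#\{S:(S,x(S),X)\in\mathcal B\}\le e^{Cq}\int\mathbb P_X\big((S,z,X)\in\mathcal B\big)^{1/2}\,d\mathbb M.$$

*(b) Fix an admissible pair, an orthogonal projection $P$ of rank $d$, and $t\ge1$. Outside an event of $\mathbb P_X$-probability at most $Ce^{-t}$,*

$$\max_l\|PE_lP\|_{\rm op}\le C\sqrt{(d+t)/n},\qquad\|Pe\|^2\le Ch(d+t+q).$$

*Proof* Put $\theta^\perp=\Pi^\perp\theta^0$ and $\delta^l=\theta^l-\theta^0=\Pi(u^l-\theta^0)-\theta^\perp$. Then (3) reads

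$$u^l-\theta^0=\bar\xi^l-\bar E_l\delta^l,\qquad v^l-\theta^0=\xi^l-E_l\delta^l-\bar E_l\Pi(v^l-u^l).$$

For $\chi=x(S)-\theta^0\mathbf 1^\top$ it follows that

$$\chi=\xi+\mathcal E(\Pi\xi,\theta^\perp)+K(\xi,\theta^\perp),\qquad e=\mathcal E(\Pi\xi,\theta^\perp)+K'(\xi,\theta^\perp),\tag{6}$$

where $K,K'$ are linear maps of norm $O(h)$. On admissible pairs, inversion gives $\xi=\chi-\mathcal E(\Pi\chi,\theta^\perp)+O(h\sqrt p)$.

Given $X$, the log-density of $x(S)$ relative to $\gamma$ is

$$-\log\Big|\det\frac{\partial\chi}{\partial\xi}\Big|-\frac12\sum_l\Big(\log\det G_l+\langle\xi^l,G_l^{-1}\xi^l\rangle\Big)+\frac12\|\chi\|^2.$$

We expand this to first order in the $E_l$. All remainders are $O(hp)=O(q)$. The result is $\sum_l\langle B_l,E_l\rangle+O(q)$, where $B_l$ depends only on $(S,\chi)$ and $\|B_l\|\le Cp$. Now (a) follows from Fubini's theorem, the Cauchy-Schwarz inequality in $X$, and (2).

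For (b), apply (1) to the unit ball of the space spanned by the range of $P$, the columns of $\Pi\chi$ and $\theta^\perp$. Then use $e=\mathcal E(\Pi\chi,\theta^\perp)+O(h\sqrt p)$. If $d+t>p$, both bounds already follow from $\eta\le C_1\sqrt h$. □

## 3 Reduction to the population covariance

In this section (A1) and (A2) hold, and $m\ge3$ or $m=1$. We put $\iota=1$ in the first case and $\iota=0$ in the second.

A *population oracle* receives a symmetric matrix $B$ of rank at most $2m$, a vector $\ell\in\mathbb R^p$ and an integer $N\le n^C$. It solves

$$\min_S\ \operatorname{pen}(S)+\sum_{j\in S}\ell_j+\operatorname{tr}(\Sigma_{SS}^{-1}B_{SS})\tag{POP}$$

up to an additive error $(\|B\|+\|\ell\|)/N$. Apart from the penalty, this is linear optimization over the polytope which Wei et al. (2024) associate with $\Sigma$.

If $p\le\log n$ or $h\ge\log^{-6}n$, complete enumeration meets the time bound we aim for. We therefore exclude these cases, take $n$ large and set

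$$\omega=\log^2n,\quad\alpha_0=\omega(h+n^{-1/2}),\quad t_0=n\alpha_0^2,\quad\lambda=\omega\alpha_0,\quad r_0^2=\iota p\alpha_0+n^{-6}.$$

Note that $\lambda\to0$. We first count the near-minimizers of a population criterion. Next we describe the neighborhood of the true minimizer, and finally we search this neighborhood.

### 3.1 Bounds on the number of stable models

Define the population criterion $H_z(S)=\operatorname{pen}(S)+\langle zAz^\top,\Pi_S^\perp\rangle$. Relative to a pair $(S,z)$, each model $S'$ has a gap and a displacement

$$\operatorname{gap}(S')=H_z(S')-H_z(S),\qquad\Phi_{S'}=\big(D_{S'}z,\ \iota(\mathbf 1_{S'}-\mathbf 1_S)\big),\qquad D_{S'}=\Pi_{S'}-\Pi_S.$$

Let $P_{S'}$ project onto the range of $D_{S'}$. Its rank is at most $|S\triangle S'|$. For $z=x(S)$ and $\eta\le C_1\sqrt h$, Lemma 2.1 gives

$$f(S')-f(S)=\operatorname{gap}(S')+\langle D_{S'}z,\mathcal E(D_{S'}z)\rangle+O\big(h\|D_{S'}z\|^2+\|P_{S'}e\|^2\big).\tag{7}$$

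We call $(S,z)$ *$\alpha$-stable* if $\operatorname{gap}(S')\ge-\alpha(\|\Phi_{S'}\|^2+\iota p\alpha)$ for all $S'$. The next two lemmas deal with the two components of $\Phi$.

**Lemma 3.1** *Let $\alpha\le c$. There are a matrix $A'$, obtained by multiplying the eigenvalues of $A$ by factors in $[1/2,2]$, and for each $S$ a linear bijection $z\mapsto z'$, with the following properties. If $H'$ is formed with $A'$, then*

$$\alpha\|D_{S'}z\|^2\le H'_{z'}(S')-H'_{z'}(S)-\operatorname{gap}(S')\le C\alpha\|D_{S'}z\|^2.$$

*For each $S$, a set of admissible $z$ has at most $e^{Cp\alpha}$ times the $\gamma$-measure of its image.*

*Proof* Put $K=\exp(-C'\alpha\operatorname{sign}A)$ with $C'$ large, $A'=AK^{-1}$ and $z'=\Pi_Sz+\Pi_S^\perp zK$. In an eigenbasis of $A$ we may treat a single column $z$, on which $K$ acts as a scalar $\kappa$.

Write $D=D_{S'}$, $d_1=\|\Pi_{S'}^\perp\Pi_Sz\|^2$ and $d_2=\|\Pi_{S'}\Pi_S^\perp z\|^2$. Then $\|Dz\|^2=d_1+d_2$ and

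$$\kappa^{-1}z'^\top Dz'=z^\top Dz+(1-\kappa^{-1})d_1+(\kappa-1)d_2.$$

Both coefficients are of order $C'\alpha$, with sign opposite to that of the eigenvalue. This gives the inequalities.

The Jacobian of the map is $e^{O(p\alpha)}$. On admissible pairs $\|z'-z\|\le C\alpha\sqrt p$, so the Gaussian density also changes by a factor $e^{O(p\alpha)}$. □

Fix a matrix $A'$ as in Lemma 3.1. Call $S$ *$\alpha$-firm at $z$* if $H'_z(S')\ge H'_z(S)-\alpha|S\triangle S'|$ for all $S'$. Let $N_\alpha(z)\ge1$ be the number of such models.

**Lemma 3.2** *Let $m\ge3$, $1/n\le\alpha\le1$ and $z\sim\gamma$. Then $\mathbb E\,N_\alpha^{1+1/\log n}\le e^{Cp\alpha}$.*

*Proof* Put $F(S)=H'_z(S)+2\alpha|S|$. For a firm $S$ and $0\le j\le p$ let

$$F_j(S')=F(S')-F(S)+4\alpha|(S\setminus S')\cap[j]|.$$

Since $F_p(S')=H'_z(S')-H'_z(S)+2\alpha|S\triangle S'|$, we have $F_p(S')>0$ for $S'\ne S$.

We construct a witness $K\subseteq S$ by going through $j=p,\dots,1$. Let $K_{>j}$ be the part already chosen. For $j\in S$ put

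$$\phi_j=\min\{F_{j-1}(S'):S'\supseteq K_{>j},\ j\notin S'\},$$

and add $j$ to $K$ if $\phi_j\le0$. By downward induction, $F_j(S')>0$ for all $S'\neq S$ which contain $K_{>j}$. This has two consequences. First, $-4\alpha<\phi_j\le0$ for every $j\in K$. Second, $S$ is the unique minimizer of $F$ among the supersets of $K$. In particular, different firm models have different witnesses.

Now fix $K$. Among supersets of $K$ the function $F$ depends only on $\Pi_K^\perp z$. We condition on this matrix, which determines $S$. Orthonormalize the $\psi_j$, $j\in K$, in decreasing order of $j$, and let $\zeta_j\in\mathbb R^m$ be the corresponding coordinates of $z$. These are independent Gaussian vectors with identity covariance. The function $\phi_j$ does not depend on $\zeta_i$ for $i>j$.

Each function in the minimum defining $\phi_j$ is quadratic in $\zeta_j$. Its leading term is $\kappa\,\zeta_j^\top A'\zeta_j$, where

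$$\kappa\ge\|\Pi_{S'}^\perp\psi_j\|^2/\|\psi_j\|^2\ge1/C_0$$

by (A2). Since $m\ge3$, the matrix $A'$ is negative definite on a plane. Along this plane $\phi_j$ is a minimum of uniformly strongly concave functions, and so it is strongly concave.

At distance $s$ from its maximizer, the radial slope of $\phi_j$ is therefore at most $-cs$. In polar coordinates each ray contributes $\int s\,ds\le C\alpha$ to the area of $\{-4\alpha<\phi_j\le0\}$. Hence this event has probability at most $C\alpha$, given all other coordinates.

Integrating over the $\zeta_j$, largest index first, shows that $K$ is a witness with probability at most $(C\alpha)^{|K|}$. With $\pi=1+1/\log n$, Minkowski's inequality yields

$$\|N_\alpha\|_{L^\pi}\le\sum_K(C\alpha)^{|K|/\pi}\le(1+C'\alpha)^p.\qquad\square$$

### 3.2 Bounds around the minimizer

Let $S^*$ minimize $f$ and write $x=x(S^*)$. With $\delta^l=\theta^l-\theta^0$ as before,

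$$\tilde f(S):=f(S)-\|\varepsilon\|^2=\operatorname{pen}(S)+\sum_l\big(\langle\delta^l,G_l\delta^l\rangle-2\langle\xi^l,\delta^l\rangle\big).\tag{8}$$

For $\eta\le1/2$ we have $\tilde f(S^0)\le C(p+\|\xi\|^2)$. Therefore the minimizer satisfies

$$\|\Pi_{S^*}^\perp\theta^0\|\le\|\delta\|\le C(\sqrt p+\|\xi\|).\tag{9}$$

By (6), the pair $(S^*,x)$ is admissible on $\mathcal G$. Part (b) of the next lemma is the near-independence announced in the introduction.

**Lemma 3.3** *Let $\mathcal B$ be a set of triples with $\mathbb P_X((S,z,X)\in\mathcal B)\le e^{-t_0/2}$ for all admissible $\alpha_0$-stable pairs. With probability $1-o(1)$, the event $\mathcal G$ holds and*

*(a) $(S^*,x)$ is $\alpha_0$-stable;*

*(b) $(S^*,x,X)\notin\mathcal B$;*

*(c) if $m\ge3$, then $\log N_\alpha(x')\le\omega^2p\alpha$ for all $\alpha=2^i\alpha_0$, $i\ge1$. Here $x'$ and $A'$ come from Lemma 3.1 at level $\alpha_0$.*

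*Proof* We first show that, for $\alpha_0\le\alpha\le c$,

$$\mathbb M(\alpha\text{-stable pairs})\le n^{Cp\alpha}.\tag{10}$$

By Lemma 3.1, an $\alpha$-stable pair satisfies

$$H'_{z'}(S')-H'_{z'}(S)\ge-\iota\alpha(|S\triangle S'|+p\alpha)\quad\text{for all }S'.\tag{11}$$

If $\iota=0$, then $S$ minimizes $H'_{z'}$. The minimizer is unique for almost every $z'$, so (10) follows.

If $\iota=1$, let $\tilde S$ minimize $H'_{z'}(\cdot)+2\alpha|\cdot\triangle S|$, as in the variational principle of Ekeland (1974). It is $2\alpha$-firm by the triangle inequality, and (11) gives $|\tilde S\triangle S|\le p\alpha$. Thus each $z'$ arises from at most $n^{p\alpha}N_{2\alpha}(z')$ stable pairs. Lemmas 3.1 and 3.2 give (10).

Suppose now that an admissible pair is not $\alpha$-stable. Choose one violating $S'$, which depends only on $(S,z)$. Apply Lemma 2.2(b) with $t=cn\alpha^2$, both to $P_{S'}$ and to the projection onto the columns of $D_{S'}z$. For small $c$, equation (7) then shows $f(S')<f(S)$. Hence

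$$\mathbb P_X(S\text{ minimizes }f)\le Ce^{-cn\alpha^2}.$$

By Lemma 2.2(a) and (10), the probability that $\mathcal G$ holds and $(S^*,x)$ is $2\alpha$-stable but not $\alpha$-stable is at most $Ce^{Cq}n^{Cp\alpha}e^{-cn\alpha^2/2}$. We have $q\le p\alpha$ and $n\alpha^2\ge\max\{\omega p\alpha,\omega^2\}$, so the sum over $\alpha=2^i\alpha_0$ is $o(1)$. On $\mathcal G$ the minimizer is always $C\sqrt h$-stable, by (6) and (7). This proves (a). Lemma 2.2(a) and (10) at level $\alpha_0$ prove (b) in the same way.

Part (c) is trivial for $\alpha\ge1$. For the remaining values we have $N_{2\alpha_0}\le N_\alpha$. By the counting above, the probability that $\mathcal G$ and (a) hold and the bound fails is at most

$$n^{Cp\alpha}\,\mathbb E\big[N_\alpha;\ \log N_\alpha>\omega^2p\alpha\big]\le n^{Cp\alpha}\,\frac{e^{Cp\alpha}-1}{e^{p\alpha\log^3n}-1}\le\frac{C}{\log^3n}.$$

The first step uses $\mathbb E[N_\alpha(N_\alpha^{1/\log n}-1)]\le e^{Cp\alpha}-1$. The second uses $se^{s/2}\le e^s-1\le se^s$. There are $O(\log n)$ values of $\alpha$. □

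From now on gaps and displacements refer to $(S^*,x)$, and $e,w$ are evaluated at $S^*$. We measure progress by

$$R_S^2=\|\Phi_S\|^2+r_0^2+\operatorname{gap}(S)/\lambda.$$

Stability implies $R_S^2\ge\frac12(\|\Phi_S\|^2+r_0^2)$. The function $R$ depends on the data only through $(S^*,x)$.

**Lemma 3.4** *With probability $1-o(1)$ the following hold, uniformly in $S$ and $S'$.*

*(a) $\|P_Se\|^2\le C\alpha_0(\|\Phi_S\|^2+r_0^2)$.*

*(b) $|\langle D_Sx,\mathcal E(D_{S'}x)\rangle|=o(\lambda)\max\{R_S,R_{S'}\}^2$.*

*(c) $\mathbb E_g\max_S\langle g,\Phi_S\rangle/R_S\le C\omega^2\sqrt{p\lambda}$.*

*Proof* For (a), only $m\ge3$ needs an argument. There are at most $n^d$ models at Hamming distance $d$ from a given one. Apply Lemma 2.2(b) to each with $t=t_0+2d\log n$, and then use Lemma 3.3(b). Since $ht_0=p\alpha_0^2$, this gives (a).

Let $T_r=\{S:R_S\le r\}$. It suffices to consider the $O(\log n)$ radii $r=2^ir_0\le n^C$, $i\ge0$. Indeed, $\|\Phi_S\|$ is polynomially bounded, so (b) and (c) are trivial for models with larger $R_S$.

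*Step 1: perturbing the noise.* Condition on a design with $\eta\le C_1\sqrt h$, and let $V(\xi)=\min_S\tilde f(S)$. Each $\tilde f(S)$ is quadratic in $\xi$ with bounded Hessian. By (8) and (9), $|V(\xi)|\le C(p+\|\xi\|^2)$, and $V$ has local Lipschitz constant $C(\sqrt p+\|\xi\|)$.

For $s\le1$, the matrix $\xi+sgA^{-1}/2$ has the same law as $L\xi$, for a linear map $L$ with $\|L-I\|_{\rm op}\le Cs^2$. Thus

$$\mathbb E\big[V(\xi)-V(\xi+sgA^{-1}/2)\big]\le Cps^2.$$

For $s>1$ the same inequality follows from the bound on $|V|$.

We bound $V(\xi+sgA^{-1}/2)$ from above by the Taylor expansion of each $\tilde f(S)$, using the gradient from Lemma 2.1. The linear term of $S^*$ has mean zero and can be subtracted. This gives

$$\mathbb E\max_S\Big[s\langle g,\Pi_Sx(S)-\Pi_{S^*}x\rangle-f(S)+f(S^*)\Big]\le Cps^2.$$

By (5), $\Pi_Sx(S)-\Pi_{S^*}x=D_Sx+O(\sqrt h\|D_Sw\|)$. Markov's inequality now shows that, with probability $1-O(1/\omega)$ over the data,

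$$\mathbb E_g\max_S\Big[s\langle g,D_Sx\rangle-f(S)+f(S^*)-h\|D_Sw\|^2\Big]\le\omega ps^2.\tag{12}$$

We use this for $s=r\sqrt{\lambda/(\omega p)}$ and each radius $r$.

*Step 2: the first component of $\Phi$.* Let $S(g)$ maximize $s\langle g,D_Sx\rangle-\lambda R_S^2$, and put $\Delta=D_{S(g)}x$. The quantity $\mathbb E_g\langle\Delta,\mathcal E(\Delta)\rangle$ is linear in the $E_l$. Its coefficient matrices depend only on $(S^*,x)$ and have norm at most $C\,\mathbb E_g\|\Delta\|^2$. By (2) and Lemma 3.3(b), it is at most $C\alpha_0\mathbb E_g\|\Delta\|^2$. Together with (7), part (a) and $\alpha_0=o(\lambda)$, this yields

$$\mathbb E_g\big[f(S(g))-f(S^*)+h\|D_{S(g)}w\|^2\big]\le\lambda\,\mathbb E_gR_{S(g)}^2.$$

Hence (12) implies $\mathbb E_g\max_S[s\langle g,D_Sx\rangle-\lambda R_S^2]\le\omega ps^2$, and so

$$\mathrm w\{D_Sx:S\in T_r\}\le\omega ps+\lambda r^2/s=2r\sqrt{\omega p\lambda}.\tag{13}$$

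The columns of the matrices in (13) form a set determined by $(S^*,x)$. Its radius is at most $2r$, and its width is at most $m$ times the bound in (13). We apply (1) with $t=t_0$ and Lemma 3.3(b). For $S,S'\in T_r$ the left side of (b) is then at most

$$Cr^2\big(\sqrt{\omega h\lambda}+\alpha_0\big)\le Cr^2\lambda/\sqrt\omega.$$

This proves (b).

*Step 3: the second component of $\Phi$.* Let $m\ge3$, $S\in T_r$ and $\alpha=2^i\alpha_0$ with $i\ge1$. A minimizer $\tilde S$ of $H'_{x'}(\cdot)+\alpha|\cdot\triangle S|$ is $\alpha$-firm. By Lemma 3.1 and (11),

$$\alpha|\tilde S\triangle S|\le H'_{x'}(S)-H'_{x'}(\tilde S)\le C\lambda r^2+\alpha_0|\tilde S\triangle S|.$$

So the $\alpha$-firm models cover $T_r$ within Hamming distance $C\lambda r^2/\alpha$. By Lemma 3.3(c), the indicator vectors of $T_r$ have metric entropy at most

$$\min\{p,\ C\omega^2p\lambda r^2/\rho^2\}$$

at every Euclidean scale $\rho\le2r$. Dudley's entropy integral bounds their Gaussian width by $C\omega r\sqrt{p\lambda}\log n$. Adding (13), dividing by $r$ and summing over the radii proves (c). □

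### 3.3 The algorithm

Put $\Gamma=\omega^3\sqrt{p\lambda}$. At a current model $\hat S$ we write $\hat x=x(\hat S)$ and $\Psi(S)=(\Pi_S\hat x,\iota\mathbf 1_S)$. A step with radius $r$ draws a fresh $g$ and solves

$$\min_S\ H_{\hat x}(S)+\lambda\big\|\Psi(S)-\Psi(\hat S)-(r/\Gamma)g\big\|^2.\tag{STEP}$$

Since $\Pi_S^2=\Pi_S$, this objective is the penalty plus an affine function of $(\Pi_S,\mathbf 1_S)$. The coefficient matrix of $\Pi_S$ has rank at most $2m$. So (STEP) is an instance of (POP).

**Algorithm 1**

1. Repeat the following $n^{C(1+\Gamma^2)}$ times.
   - Let $\hat S$ minimize the penalty.
   - For $i=\lceil C\log n\rceil,\dots,3,2$, replace $\hat S$ by the oracle's answer to (STEP) with $r=2^ir_0$.
   - Evaluate $f$ on all sets within Hamming distance $8r_0^2$ of $\hat S$.
2. Return the best model found.

**Theorem 3.5** *Assume (A1) and (A2), and let $m\ge3$ or $m=1$. Given $\Sigma$ and $\sigma$, an exact minimizer of (MINCV) can be found with probability $1-o(1)$ as $n\to\infty$, using at most*

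$$n^C\exp\Big(\frac{p^2}{n}\log^Cn\Big)$$

*operations, evaluations of the penalty and calls to a population oracle.*

*Proof* Fix data for which Lemmas 3.3 and 3.4 hold. We claim that if $r\ge r_0$ and $R_{\hat S}\le r$, then with probability at least $ce^{-C\Gamma^2}$ the step returns a model $S$ with

$$R_S\le\max\{r/2,\ 2r_0\}.\tag{14}$$

Put $\Delta=\hat x-x$. By (5) and Lemma 3.4(a),

$$\|\Delta\|\le C\sqrt h\,r,\qquad\Delta=\mathcal E(D_{\hat S}x)+o(\lambda r).$$

Write $g=(\Gamma/r)(\Psi(S^*)-\Psi(\hat S))+g'$, and consider the event

$$\|g'\|\le C\sqrt p,\qquad\langle g',\Phi_S\rangle\le C\omega^2\sqrt{p\lambda}\,R_S\ \text{ for all }S.$$

By Lemma 3.4(c), a standard Gaussian vector would satisfy this with probability at least $1/2$. The vector $g'$ is a standard Gaussian shifted by a vector of norm at most $C\Gamma$. By the Cauchy-Schwarz inequality, the event has probability at least $\frac14e^{-C\Gamma^2}$.

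Subtract the value of (STEP) at $S^*$ from its value at $S$. The difference is

$$H_{\hat x}(S)-H_{\hat x}(S^*)+\lambda\|\Phi_S+(D_S\Delta,0)\|^2-\frac{2\lambda r}{\Gamma}\big\langle g',\Phi_S+(D_S\Delta,0)\big\rangle.$$

We estimate the three parts in turn.

- The first equals $\operatorname{gap}(S)-2\langle D_Sx,\Delta A\rangle+O(\|\Delta\|^2)$. By Lemma 3.4(b), this is $\operatorname{gap}(S)+o(\lambda)\max\{R_S,r\}^2$.
- The second equals $\lambda\|\Phi_S\|^2+o(\lambda)\max\{R_S,r\}^2$.
- On our event, the subtracted term is at most $C\lambda rR_S/\omega+C\lambda r^2\sqrt{ph}/\Gamma=o(\lambda)\max\{R_S,r\}^2$.

All coefficients in (STEP) are polynomially bounded on this event, so the error of the oracle can be made smaller than $\lambda r_0^2$. Its answer therefore satisfies

$$R_S^2\le2r_0^2+o(1)\max\{R_S,r\}^2,$$

which implies (14).

The starting model has $R_{\hat S}\le n^C$ by (A2). Hence one repetition ends with $R_{\hat S}\le2r_0$ with probability at least $n^{-C'(1+\Gamma^2)}$, and with probability $1-o(1)$ some repetition does. If $m\ge3$, then $|\hat S\triangle S^*|\le2R_{\hat S}^2\le8r_0^2$, so the final search finds $S^*$.

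If $m=1$, then (7) and Lemma 3.4(b) give $f(\hat S)-f(S^*)\le Cn^{-6}$. To see that this forces $\hat S=S^*$, fix $j$ and move $y$ along the normalized residual of column $j$ on the other columns of $X$. Then $f(S)-\|y\|^2$ is constant if $j\notin S$. It is uniformly strongly concave if $j\in S$, by (A2) and $\eta\le1/2$. The difference between the best value with $j$ and the best value without $j$ is thus a strongly concave function of one Gaussian coordinate. It lies in $[-n^{-4},n^{-4}]$ with probability $O(n^{-2})$. A union bound over $j$ shows that, with probability $1-o(1)$, every model other than $S^*$ is worse by more than $n^{-4}$.

Finally, $\Gamma^2=\omega^8(q+\sqrt q)\le1+2\omega^{16}q$, and the final search visits at most $n^{1+8p\alpha_0}$ sets. This gives the stated cost. □

**Corollary 3.6** *Under the assumptions of Theorem 3.5, let the penalty be a given function of $|S|$. Let $\Sigma$ be of one of the following types:*

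- *$\Sigma_{ij}=\rho^{|i-j|}$ with fixed $|\rho|<1$;*
- *$\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$ with fixed $0\le\rho<1$;*
- *a matrix of fixed bandwidth with eigenvalues in $[1/C_0,C_0]$.*

*Then an exact minimizer of (MINCV) is found with probability $1-o(1)$ in time $n^C\exp((p^2/n)\log^Cn)$. This time is polynomial if $p\le\sqrt n/\log^Cn$.*

*Proof* We solve (POP) in polynomial time for each value of $|S|$, by dynamic programming in the spirit of Das and Kempe (2008) and Gómez et al. (2024). Let $\mathbf e_j$ denote the unit vectors.

In the first case, for $S=\{j_1<j_2<\cdots\}$, the Markov property gives $\Sigma_{SS}^{-1}=\sum_ik_ik_i^\top$ with

$$k_1=\mathbf e_{j_1},\qquad k_i=\frac{\mathbf e_{j_i}-\rho^{j_i-j_{i-1}}\mathbf e_{j_{i-1}}}{(1-\rho^{2(j_i-j_{i-1})})^{1/2}}.$$

So (POP) is a shortest path problem with a prescribed number of arcs.

In the second case,

$$(1-\rho)\operatorname{tr}(\Sigma_{SS}^{-1}B_{SS})=\sum_{j\in S}B_{jj}-\frac{\rho}{1-\rho+\rho|S|}\mathbf 1_S^\top B\mathbf 1_S.$$

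After diagonalizing $B$, the objective depends on $|S|$ and on at most $2m+1$ sums over $S$. Rounding the summands to a polynomially fine grid leaves polynomially many states.

In the third case, truncate $\Sigma_{SS}^{-1}=C_0^{-1}\sum_i(I-\Sigma_{SS}/C_0)^i$ after $O(\log n)$ terms. The objective becomes a sum of terms which each depend on $O(\log n)$ consecutive indicators. Again there are polynomially many states. □

## 4 Certificates of optimality

We now assume (A1) with $\Sigma=I$ and an arbitrary $\beta^0$. The penalty is $\tau|S|$ for a fixed $\tau\ge0$, in units of $\sigma^2$. We require $m\ge3$ or $\tau>0$. This includes plain cross-validation and Mallows' $C_p$.

Subscripts select rows. For a row vector $z$ let $a(z)=zAz^\top-\tau$. At a model $S$ we put $a_j=a(x_j)$, and $s_j=1$ for $j\in S$ and $s_j=-1$ otherwise.

### 4.1 A valid inequality

For a large constant $L$ let

$$\alpha_*=L\Big(h\log\frac1h+\frac{\log n}{p}\Big).$$

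If $\alpha_*>1/3$, complete enumeration meets the time bound below. So we assume $\alpha_*\le1/3$, which makes $h$ small. Constants $C$ in this subsection and the next do not depend on $L$ unless they appear in a running time. Define

$$\pi_j=\alpha_*+\min\{1,|a_j|/\|x_j\|^2\},\qquad\Omega=\operatorname{diag}(\pi_j),\qquad\kappa=\max_l\|\Omega^{-1/2}E_l\Omega^{-1/2}\|_{\rm op},$$

$$c_j=s_j(W_{jj}-\tau)-(4\kappa\pi_j+20\eta^2)\|w_j\|^2.$$

For $x_j=0$ the minimum is taken to be $1$.

**Lemma 4.1** *For any data with $\eta\le1/2$ and all $S,F\subseteq[p]$,*

$$f(S\triangle F)\ge f(S)+\sum_{j\in F}c_j.\tag{15}$$

*Proof* Here $D$ is diagonal with entries $-s_j$ on $F$. The sum in (4) has absolute value at most $4\kappa\sum_{j\in F}\pi_j\|w_j\|^2$. Apply Lemma 2.1. □

### 4.2 Strength of the inequality

Let $\operatorname{def}(S)=\sum_j(s_ja_j)_-$, where $(\cdot)_-$ is the negative part, and let $\operatorname{cost}(F)=\sum_{j\in F}|a_j|$. Call $(S,F)$ an *$\alpha$-pair* if both quantities are at most $p\alpha^2$. Write $\hat\alpha=\min\{\alpha,1\}$.

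**Lemma 4.2** *With probability at least $1-Ce^{-p\alpha_*}$, the event $\mathcal G$ holds and the following is true for all $\alpha\ge\alpha_*$. There are at most $e^{Cp\alpha}$ $\alpha$-pairs, and each satisfies*

$$\|x_F\|^2\le Cp\alpha^2/\hat\alpha,\qquad\|e_F\|^2\le Chp\alpha^2/\hat\alpha,\qquad\max_l\|(E_l)_{FF}\|_{\rm op}\le C\sqrt{h\hat\alpha}.\tag{16}$$

*Moreover, $\kappa\le C/\sqrt L$ for every $S$ with $\operatorname{def}(S)\le p\alpha_*^2$.*

*Proof* For a row $z$ let $T$ be its coordinate along $\mathbf 1/\sqrt m$, and $V$ the squared norm of the rest. Then

$$a(z)=T^2-\mu V-\tau,\qquad\|z\|^2=a(z)+(1+\mu)V+\tau.\tag{17}$$

Let $\operatorname{def}(S)\le p\alpha^2$ with $\alpha\ge1$. Summing (17) over $j\notin S$ gives $\|\theta^\perp\|^2\le C(p\alpha^2+\|\chi\|^2)$. By (6), $\|\chi\|\le C\sqrt p+C\sqrt h\|\theta^\perp\|$ on $\mathcal G$. Hence $\|\theta^\perp\|^2+\|\chi\|^2\le Cp\alpha^2$. With (6) and (17) this proves (16) for $\alpha\ge1$, where the count is trivial. It also shows that all pairs with $\alpha\le1$ are admissible.

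Now let $\alpha\le1$, and let $z$ be a row under $\gamma$. With $Y=\mu V+\tau$ we have $|a(z)|\ge\sqrt Y\,\big||T|-\sqrt Y\big|$. Integrating over $T$ and using (17) gives, for small $c_0$,

$$\mathbb E\exp\big(c_0\|z\|^2-|a(z)|/\alpha\big)\le C\alpha\,\mathbb E\big[e^{V/4}Y^{-1/2}\big]\le C\alpha.\tag{18}$$

The last expectation is finite because $V\sim\chi^2_{m-1}$ and $m\ge3$ or $\tau>0$.

Given $z$, a model is determined by the indices at which $s_j$ differs from the sign of $a(z_j)$. Its defect is the cost of this set. Therefore

$$\int\sum_F1\{\alpha\text{-pair}\}\,e^{c_0(|F|+\|z_F\|^2)}\,d\mathbb M\le e^{2p\alpha}\prod_j\mathbb E\big(1+e^{-|a_j|/\alpha}\big)\big(1+e^{c_0+c_0\|z_j\|^2-|a_j|/\alpha}\big)\le e^{Cp\alpha}.$$

We apply Lemma 2.2(a) for each $F$ and use $q\le p\alpha$. Outside probability $Ce^{-p\alpha}$, Markov's inequality gives the count and the bound $|F|+\|x_F\|^2\le Cp\alpha$. Lemma 2.2(b), with $t$ a large multiple of $p\alpha$, gives the rest of (16). A union bound over dyadic $\alpha$ covers all levels.

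It remains to bound $\kappa$. By (18), $\mathbb P(|a(z)|\le s\|z\|^2)\le Cs$ for $s>0$. So the variables $\alpha_*/\pi_j\in(0,1]$ have mean at most $C\alpha_*\log(1/h)$. The same product argument with the weight $\exp(\sum_j\alpha_*/\pi_j)$ yields

$$\operatorname{tr}\Omega^{-1}\le Cp\log(1/h)$$

for all $S$ in question. Apply (1) to the image of the unit ball under $\Omega^{-1/2}$, with $t$ a large multiple of $p\alpha_*$. Its radius is at most $\alpha_*^{-1/2}$, and $s\le C\sqrt{h\log(1/h)}\le C\sqrt{\alpha_*/L}$. Lemma 2.2(a) completes the proof. □

**Algorithm 2**

1. If $\alpha_*>1/3$ or $\eta>1/2$, enumerate all subsets and return the best.
2. Start with $S=[p]$. Replace $S$ by $S^+=\{j:a(x_j(S))>0\}$, in total $\lceil\log_2n\rceil$ times.
3. List all $F$ with $\sum_{j\in F}c_j\le0$, and return the best of the models $S\triangle F$.

The list can be generated with polynomial delay. A partial choice can be completed exactly when its sum plus all remaining negative $c_j$ is nonpositive. Counting knapsack solutions in reduced costs is also how Dey et al. (2023a) analyze random integer programs.

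**Theorem 4.3** *Algorithm 2 returns a minimizer of (MINCV) on every input for which the fits are unique. Under the assumptions of this section, with probability at least $1-1/n$, it takes time at most*

$$n^C(n/p)^{Cp^2/n}.$$

*Proof* Correctness is Lemma 4.1. For the running time we work on the event of Lemma 4.2, which has the required probability when $L$ is large.

Let $\operatorname{def}(S)\le p\alpha^2$ with $\alpha\ge\alpha_*$. The set $F=S\triangle S^+$ has cost $\operatorname{def}(S)$. Let $F^+$ consist of the indices with $s_j^+a_j^+<0$, where the superscript refers to $S^+$. For these indices $|a_j^+|+|a_j|=|a_j^+-a_j|$.

Define $\alpha'$ by $p\alpha'^2=p\alpha^2+\operatorname{cost}(F^+)$, with costs taken at $S$. Then $(S,F\cup F^+)$ is an $\alpha'$-pair. By (5) and (16),

$$\|(x^+-x)_{F^+}\|^2\le Chp\alpha'^2.$$

Consequently, for large $L$,

$$\operatorname{def}(S^+)+\operatorname{cost}(F^+)=\sum_{j\in F^+}|a_j^+-a_j|\le Cp\alpha'^2\sqrt{h/\hat\alpha'}\le p\alpha'^2/4.$$

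Thus $\operatorname{def}(S^+)\le p(\alpha/2)^2$. Since $\operatorname{def}([p])\le Cp$ by (6) and (17), step 2 ends with $\operatorname{def}(S)\le p\alpha_*^2$.

At this model, $W_{jj}-\tau=a_j+O(\|e_j\|^2)$ and $\pi_j\|x_j\|^2\le\alpha_*\|x_j\|^2+|a_j|$. Hence

$$c_j\ge(1-C\kappa)|a_j|-2(s_ja_j)_--C(\kappa\alpha_*+h)\|x_j\|^2-C\|e_j\|^2.$$

For any $F$, apply (16) with $p\alpha^2=\max\{\operatorname{cost}(F),p\alpha_*^2\}$. As $\kappa$ and $h/\alpha_*$ are small, we obtain

$$\sum_{j\in F}c_j\ge\tfrac12\operatorname{cost}(F)-3p\alpha_*^2.$$

Every listed set therefore forms a $3\alpha_*$-pair with $S$. There are at most $e^{Cp\alpha_*}$ of them, which gives the stated time. □

### 4.3 Comparison with the Big-M formulation

Kreber's program minimizes the convex validation loss over coefficient vectors $\beta^{(1)},\dots,\beta^{(m)}$ and indicators. Its feasible points are the fits $\hat\beta^{(l)}(S)$.

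The leaves of a finished branch-and-bound tree are convex sets which cover these points, and on each of them the objective is at least the optimal value. This holds for all valid Big-M constants, all disjunctions and all cuts valid for the feasible points. It does not cover a reformulation of the objective. We bound the size of such covers by the midpoint argument, as used for instance by Dey et al. (2023b).

**Proposition 4.4** *Assume (A1) with $\Sigma=I$, $m\ge3$, no penalty and $p\le cn$. Let at least half of the entries of $\beta^0$ vanish. With probability at least $1-Ce^{-cp}$, every such cover has at least $e^{cp}$ members.*

*Proof* Let $z$ have columns $\theta^0+G_l^{-1/2}\xi^l$, so that $z\sim\gamma$. We work on $\mathcal G$. By (3) and (8), all models with $\|\theta^\perp\|^2\le Cp$ satisfy

$$\theta(S)=\Pi_SzM+O(\sqrt{hp}),\qquad f(S)=\text{const}-\sum_{j\in S}a(z_j)+O(\sqrt h\,p).$$

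By (9) and (17), this includes $S^*$ and all supersets of $S_0=\{j:a(z_j)>0\}$.

Fix a small $\alpha$ and let $J=\{j:-\alpha\le a(z_j)<0,\ \|z_j\|\ge1\}$. Each irrelevant variable lies in $J$ independently, with probability at least $c\alpha$. So $|J|\ge c\alpha p$ with probability at least $1-e^{-c\alpha p}$. For $F\subseteq J$ we have

$$f(S_0\cup F)\le\min f+\alpha|J|+C\sqrt h\,p.$$

The Gilbert-Varshamov bound provides $e^{|J|/8}$ subsets of $J$ with pairwise Hamming distance at least $|J|/4$. Since $M$ is invertible, the corresponding matrices $\theta(S_0\cup F)$ have squared distances at least $c|J|-Chp$. The objective is uniformly strongly convex in $\theta$. At the midpoint of two such feasible points it is therefore at most

$$\min f+(\alpha-c)|J|+C\sqrt h\,p.$$

This is below $\min f$ if first $\alpha$ and then $h$ is small enough. No member of the cover contains two of these points. □

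## 5 Conclusion

We bounded the cost of the cross-validation subset selection on Gaussian data. Under (A1) and (A2), with known covariance and noise level, the sampling error in the Gram matrices multiplies the cost of the population problem by at most $n^{O(1)}\exp((p^2/n)\log^{O(1)}n)$. For the three designs of Kreber's study the exact minimizer can therefore be found in polynomial time for $p\le\sqrt n/\log^Cn$. For independent regressors it can also be certified, by an inequality which is exponentially more effective than Big-M relaxations when $p=o(n)$.

The results have limits. We have not proved that the exponent $p^2/n$ is necessary, and we give no certificate for correlated regressors. Ridge terms and non-Gaussian data are not covered. The constants and the degrees of the polynomials are large, and we make no claim about running times at practical sample sizes.
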